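\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,noend,linesnumbered]{algorithm2e}
\SetKwInput{KwData}{Input}
\SetKwInput{KwResult}{Output}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\OO}{\mathcal{O}}
\newcommand{\gr}{\textup{GR}}
\DeclareMathOperator{\CC}{CC}

\title{A Short Proof for Graph Reconstruction\\ with a Connected Components Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textsc{Graph Reconstruction} (\gr) asks for the edges of a hidden graph that
can be inspected only through an oracle. A connected components (CC) query
names a set of vertices and receives the components of the subgraph they
induce. Harviainen and Parviainen proved that
$\OO(\min\{m/\log m,\Delta^2,k^2\}\cdot\log n)$ adaptive randomized CC queries
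suffice, where $n$, $m$, $\Delta$, and $k$ are the number of vertices, the
number of edges, the maximum degree, and the treewidth. We give a short,
self-contained proof with two parts:
\begin{enumerate}
  \item A greedy deterministic algorithm needs at most $4m+1$ queries. It
  replaces the external reconstruction theorem used in the original proof and
  improves the bound in $m$.
  \item One sampling algorithm, which looks for induced forests in a sparse
  supergraph, handles both $\Delta$ and $k$. It needs no balanced separators,
  colorings, or recursion.
\end{enumerate}
The resulting algorithm runs in polynomial time and never returns a wrong graph.
\end{abstract}

\section{Introduction}

In \textsc{Graph Reconstruction} (\gr), the vertices of a graph are known and
its edges must be deduced from the answers of an \emph{oracle}, using as few
\emph{queries} as possible. The problem arises in DNA physical
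mapping~\cite{Grebinski98} and in learning Markov networks~\cite{Korhonen24}.
Many of the oracles in the literature describe an induced subgraph: they tell
whether it has an edge~\cite{Angluin08}, count its edges~\cite{Mazzawi10} or
its components~\cite{Black25}, or exhibit one of its maximal independent
sets~\cite{Konrad25}.

Harviainen and Parviainen~\cite{HP} introduced the connected components (CC)
oracle, which lists the components themselves. Their main theorem
\cite[Theorem~17]{HP} states that an adaptive randomized algorithm solves \gr{}
with high probability using
\begin{equation}\label{eq:main}
  \OO\big(\min\{m/\log m,\ \Delta^2,\ k^2\}\cdot\log n\big)
\end{equation}
CC queries. Here $n$ is the number of vertices, and the algorithm is not told
the number of edges~$m$, the maximum degree~$\Delta$, or the treewidth~$k$.

Their proof, the only one we know of, runs three algorithms side by side. The
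one for $\Delta$ is a short sampling argument following Konrad et
al.~\cite{Konrad25}, and most of the difficulty lies in the other two. The
algorithm for $m$ is imported from Black et al.~\cite{Black25}. It groups the
vertices by estimated degree, treats similar and dissimilar degrees by
different methods, and in turn calls Mazzawi's reconstruction algorithm for
edge counting queries~\cite{Mazzawi10}. The algorithm for $k$ learns a
supergraph of small treewidth, colors it, splits it recursively along balanced
separators, and builds two families of queries at each level of the recursion.

\medskip\noindent
{\bf Our contributions.} We replace both of these parts by elementary
arguments and obtain~\eqref{eq:main} without assuming any earlier
reconstruction result (Theorem~\ref{thm:main}). Both replacements rest on one
observation: \emph{if the possible edges inside a queried set are known to
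form a forest, then the query decides all of them.}

For $m$, the forests are stars formed by a maximal independent set and one
further vertex. Maximality forces each such query to reveal an edge, and
$4m+1$ queries suffice in total. For $\Delta$ and $k$, we first learn a
supergraph together with an ordering in which each vertex has few earlier
neighbors. A random set then becomes a forest once we discard the vertices with
two or more earlier neighbors in the set. Treewidth enters only through one
standard fact in the analysis, and no tree decomposition is ever computed.

The proof of the main theorem is complete at the end of Section~\ref{sec:tw}.
For completeness, Sections~\ref{sec:degeneracy} and~\ref{sec:lower} also derive
the degeneracy bound and the adaptive lower bounds of~\cite{HP}.
Table~\ref{table:ub} compares the upper bounds.

\begin{table}[ht]
\centering
\caption{Upper bounds on the number of CC queries. No parameter is known in
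advance.}\label{table:ub}
\smallskip
\begin{tabular}{llll}
\toprule
Parameter & Bound in \cite{HP} & Bound here & Proof\\
\midrule
Edges $m$ & $\OO(m\log n/\log m)$ & $4m+1$ & Theorem~\ref{thm:edges}\\
Maximum degree $\Delta$ & $\OO(\Delta^2\log n)$ & $\OO(\Delta^2\log n)$
  & Lemmas~\ref{lem:supergraph} and~\ref{lem:forests}\\
Treewidth $k$ & $\OO(k^2\log n)$ & $\OO(k^2\log n)$
  & Lemmas~\ref{lem:supergraph} and~\ref{lem:forests}\\
Degeneracy $d$ & $\OO(d^2\log^2 n)$ & $\OO(d^2\log^2 n)$
  & Theorem~\ref{thm:degeneracy}\\
\bottomrule
\end{tabular}
\end{table}

\noindent
{\bf Ideas from earlier work.} We keep the method of exposing non-edges by
random sets while doubling a guess for the parameter. It comes from Konrad et
al.~\cite{Konrad25}, and its use for learning a sparse supergraph comes
from~\cite{HP}. Splitting a graph into independent sets in order to learn it
goes back at least to Angluin and Chen~\cite{Angluin08}. Queries on an
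independent set and one further vertex occur in \cite[Lemma~2.4]{Black25} and
\cite[Algorithm~3]{HP}, and the greedy construction of a maximal independent
set by CC queries occurs in \cite[Theorem~25]{HP}. Covering edges by induced
forests was studied by Axenovich et al.~\cite{Axenovich18} under the name
\emph{induced arboricity}. Covers of degenerate graphs of the size we need are
already known: Bradshaw et al.~\cite[Theorem~2.1]{Bradshaw23} obtain even
induced star forests, by sampling along an acyclic orientation and then
coloring. Since arbitrary forests are enough for us, we use a one-line
construction instead.

\section{Notation and Preliminaries}

The hidden graph $G=(V,E)$ is simple and undirected, and $N(v)$ is the
neighborhood of $v$ in~$G$. The query $\CC(Q)$ returns the vertex sets of the
components of the induced subgraph $G[Q]$. A \emph{supergraph} of $G$ is a
graph on $V$ that contains all edges of $G$. We assume $m\ge2$, so
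that~\eqref{eq:main} is defined, and we write $w=\min\{\Delta,k\}\ge1$.

A graph is \emph{$s$-degenerate} if its vertices can be ordered so that each
has at most $s$ earlier neighbors. If such an ordering exists, one is found by
repeatedly deleting a vertex of minimum degree and reversing the order of
deletion. The \emph{degeneracy} $d$ of $G$ is the least such $s$.

A \emph{tree decomposition} of $G$ assigns a \emph{bag} $X_a\subseteq V$ to
each node $a$ of a tree, so that the ends of each edge share a bag and the
nodes whose bags contain any given vertex form a nonempty subtree. The
\emph{treewidth} is the least $k$ for which bags of size at most $k+1$ suffice.

The following standard fact is all that we need about $\Delta$ and $k$. It says
that both bound the parameter known as $\infty$-admissibility;
see~\cite{Dvorak12,Siebertz25}.

\begin{lemma}\label{lem:order}
There are an ordering of $V$ and sets $S(v)\subseteq V\setminus\{v\}$ of size
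at most $w$ such that each vertex $v$ is the earliest vertex of its component
in $G-S(v)$.
\end{lemma}
\begin{proof}
If $w=\Delta$, take any ordering and $S(v)=N(v)$. Otherwise, root a tree
decomposition with bags of size at most $k+1$, and let $r(v)$ be the node
nearest to the root whose bag contains~$v$. Order the vertices by nondecreasing
depth of $r(v)$, and put $S(v)=X_{r(v)}\setminus\{v\}$.

Fix $v$, and let $D$ consist of $v$ and all $x$ for which $r(x)$ is a proper
descendant of $r(v)$. Then $v$ is the earliest vertex of $D$. Vertices of $D$
occur only in bags at or below $r(v)$, so any neighbor $y$ of a vertex of $D$
occurs in such a bag. As the nodes containing $y$ form a subtree, either
$y\in X_{r(v)}$ or $r(y)$ is a proper descendant of $r(v)$. In both cases
$y\in S(v)\cup D$. Hence the component of $v$ in $G-S(v)$ lies within $D$.
\end{proof}

For an integer $s\ge1$, an \emph{$s$-sample} is a random set that contains each
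vertex of $V$ independently with probability $1/(4s)$. For distinct vertices
$u,v$ and $W\subseteq V\setminus\{u,v\}$, a set \emph{satisfies} the triple
$(u,v,W)$ if it contains $u$ and $v$ and avoids $W$. Let
$t(s)=\lceil 96s^2\ln n\rceil$. Our only probabilistic tool is the usual
estimate for such sets; compare~\cite{HP,Konrad25}.

\begin{lemma}\label{lem:sample}
Fix at most $\binom n2$ triples $(u,v,W)$ with $|W|\le2s$, and draw $t(s)$
independent $s$-samples. With probability at least $1-1/(2n)$, every triple is
satisfied by some sample.
\end{lemma}
\begin{proof}
One sample satisfies a given triple with probability at least
$(4s)^{-2}\big(1-|W|/(4s)\big)\ge1/(32s^2)$. All samples therefore fail for
this triple with probability at most $\exp(-t(s)/(32s^2))\le n^{-3}$. Take a
union bound over the triples.
\end{proof}

\section{Algorithms}

We give one algorithm for $m$ and a two-step algorithm for $w$, and then
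combine them.

\subsection{Bounded Number of Edges}

Algorithm~\ref{alg:edges} discards the isolated vertices. It then repeatedly
picks a maximal independent set among the remaining vertices, learns the edges
leaving that set, and removes it.

\begin{algorithm}[ht]
\caption{Reconstruction by removing maximal independent sets.}\label{alg:edges}
\KwData{The vertex set $V$ and the oracle $\CC$}
\KwResult{The edges of $G$}
$U\gets$ the vertices that are not singletons in $\CC(V)$\;
\While{$U\neq\emptyset$}{
  $I\gets\emptyset$\;
  \lFor{$v\in U$}{add $v$ to $I$ if it is a singleton in $\CC(I\cup\{v\})$}
  $U\gets U\setminus I$\;
  \lFor{$v\in U$}{report $uv$ for all $u\neq v$ in the component of $v$ in
    $\CC(I\cup\{v\})$}
}
\end{algorithm}

\begin{theorem}\label{thm:edges}
Algorithm~\ref{alg:edges} solves \gr{} deterministically with at most $4m+1$
CC queries.
\end{theorem}
\begin{proof}
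In each iteration, the first loop builds a maximal independent set $I$ of
$G[U]$. By independence, the component of $v$ in $G[I\cup\{v\}]$ consists of
$v$ and its neighbors in $I$. The second loop thus reports exactly the edges
between $I$ and the vertices that stay in $U$. The two ends of an edge leave
$U$ in different iterations, so every edge is reported exactly once.

A vertex costs one query in the iteration in which it leaves $U$, and initially
$|U|\le2m$. It costs two queries in each iteration in which it stays, but then
it has a neighbor in $I$ by maximality, and its second query reports an edge.
Including the query $\CC(V)$, the total is at most $2m+2m+1$.
\end{proof}

\subsection{Bounded Maximum Degree or Treewidth}\label{sec:tw}

We start from the complete graph $H$ on $V$. To \emph{prune $H$ with $Q$} means
to query $\CC(Q)$ and delete from $H$ all edges that join two different
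components of the answer. This never deletes an edge of $G$.
Algorithm~\ref{alg:supergraph} prunes until $H$ is sparse.

\begin{algorithm}[ht]
\caption{Learning a degenerate supergraph.}\label{alg:supergraph}
\KwData{The vertex set $V$ and the oracle $\CC$}
\KwResult{An integer $s$ and an $s$-degenerate supergraph $H$ of $G$}
$H\gets$ the complete graph on $V$\;
\For{$s=1,2,4,\dots$}{
  Prune $H$ with each of $t(s)$ fresh $s$-samples\;
  \lIf{$H$ \textup{is $s$-degenerate}}{\Return $(s,H)$}
}
\end{algorithm}

\begin{lemma}\label{lem:supergraph}
Algorithm~\ref{alg:supergraph} always returns an $s$-degenerate supergraph of
$G$. With probability at least $1-1/(2n)$, it does so with $s<2w$ and after
$\OO(w^2\log n)$ CC queries.
\end{lemma}
\begin{proof}
The graph $H$ remains a supergraph, and the test succeeds at the latest when
$s\ge n$. Suppose that the algorithm reaches the iteration with $w\le s<2w$.
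Take the ordering and the sets of Lemma~\ref{lem:order}, and apply
Lemma~\ref{lem:sample} to the triples $(u,v,S(v))$ in which $u$ is earlier than
$v$ and $u\notin S(v)$. Such $u$ and $v$ lie in different components of
$G-S(v)$, so $uv$ is absent from $H$ after pruning with a sample that satisfies
the triple. Once all triples are satisfied, the earlier neighbors in $H$ of
each $v$ belong to $S(v)$, and the algorithm stops. It has then made
$t(1)+t(2)+t(4)+\dots+t(s)=\OO(w^2\log n)$ queries.
\end{proof}

It remains to decide which edges of $H$ belong to $G$.
Algorithm~\ref{alg:forests} keeps $H$ fixed and tests its edges one induced
forest at a time.

\begin{algorithm}[ht]
\caption{Testing the edges of a degenerate supergraph.}\label{alg:forests}
\KwData{An integer $s\ge1$, an $s$-degenerate supergraph $H$ of $G$, and the
oracle $\CC$}
\KwResult{The edges of $G$}
Order $V$ so that the set $P(v)$ of earlier neighbors in $H$ of each $v$ has
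size at most $s$\;
\While{\textup{some edge of $H$ is untested}}{
  Draw an $s$-sample $R$ and let $Q\gets\{v\in R:|P(v)\cap R|\le1\}$\;
  Query $\CC(Q)$ and report the edges of $H[Q]$ whose ends share a component\;
  Mark all edges of $H[Q]$ as tested\;
}
\end{algorithm}

\begin{lemma}\label{lem:forests}
When Algorithm~\ref{alg:forests} stops, it has reported exactly the edges of
$G$. With probability at least $1-1/(2n)$, it stops within
$t(s)=\OO(s^2\log n)$ CC queries.
\end{lemma}
\begin{proof}
The graph $H[Q]$ is a forest, because the latest vertex of a cycle would have
two earlier neighbors in $R$. An edge of $H[Q]$ is therefore the only path
between its ends in $H[Q]$. Since $G[Q]$ is a subgraph of $H[Q]$, these ends
share a component of $G[Q]$ if and only if the edge belongs to~$G$. So every
test is correct.

For each edge $uv$ of $H$, consider the triple $(u,v,W)$ with
$W=(P(u)\cup P(v))\setminus\{u,v\}$, so that $|W|\le2s$. If $R$ satisfies it,
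then $P(u)\cap R\subseteq\{v\}$ and $P(v)\cap R\subseteq\{u\}$. Hence
$u,v\in Q$, and $uv$ is tested. Lemma~\ref{lem:sample} now gives the bound.
\end{proof}

The main theorem of~\cite{HP} follows, with $m$ in place of $m\log n/\log m$.

\begin{theorem}\label{thm:main}
There is an adaptive randomized polynomial-time algorithm that, given only $V$
and the CC oracle, always outputs $G$. With probability at least $1-1/n$, it
makes
\[
  \OO\big(\min\{m,\ \Delta^2\log n,\ k^2\log n\}\big)
\]
queries, and in particular $\OO(\min\{m/\log m,\Delta^2,k^2\}\cdot\log n)$
queries.
\end{theorem}
\begin{proof}
Run two processes with alternating queries: Algorithm~\ref{alg:edges}, and
Algorithm~\ref{alg:supergraph} followed by Algorithm~\ref{alg:forests}. Output
the edges reported by whichever finishes first. By Theorem~\ref{thm:edges} and
Lemmas~\ref{lem:supergraph} and~\ref{lem:forests}, the output is correct, the
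first process needs at most $4m+1$ queries, and the second needs
$\OO(w^2\log n)$ queries with probability at least $1-1/n$. This gives the
first bound, and the second follows from $\log m\le2\log n$. Every run makes
$\OO(m)$ queries with polynomial work per query.
\end{proof}

As with the doubling procedures in~\cite{HP}, the query bounds in $\Delta$ and
$k$ hold with high probability rather than on every run.

\subsection{Bounded Degeneracy}\label{sec:degeneracy}

The degeneracy bound \cite[Theorem~20]{HP} follows by replacing
Algorithm~\ref{alg:supergraph} with the halving argument of Harviainen and
Parviainen.

\begin{theorem}\label{thm:degeneracy}
There is an adaptive randomized algorithm for \gr{} that never errs and, with
probability $1-\OO(\log n/n)$, makes $\OO(d^2\log^2n)$ CC queries.
\end{theorem}
\begin{proof}
Start with $H$ complete, $U=V$, and $s=1$, and repeat the following round until
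$U$ is empty. Prune $H$ with $R\cap U$ for $t(s)$ fresh $s$-samples $R$. If at
least half of the vertices of $H[U]$ have degree at most $s$, remove those
vertices from $U$; otherwise double $s$. Doubling ceases once $s\ge n$, so
there are $\OO(\log n)$ rounds. At the end, the reverse order of removal shows
that $H$ is $s$-degenerate, and Algorithm~\ref{alg:forests} recovers $G$.

In each round, apply Lemma~\ref{lem:sample} to one triple $(u,v,N(v)\cap U)$
for each non-edge $uv$ of $G[U]$ that has an end $v$ with $|N(v)\cap U|\le s$.
If all are satisfied, every vertex of degree at most $s$ in $G[U]$ has the same
degree in $H[U]$. As $G[U]$ has at most $d|U|$ edges, at least half of its
vertices have degree at most $4d$. Hence, with probability $1-\OO(\log n/n)$,
no value $s\ge4d$ is doubled. Then $s<8d$ throughout, each round costs
$\OO(d^2\log n)$ queries, and Lemma~\ref{lem:forests} bounds the final step.
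\end{proof}

\section{Lower Bounds}\label{sec:lower}

The lower bounds of \cite[Theorem~21]{HP} show that Theorem~\ref{thm:edges} is
optimal in terms of $m$, up to a constant factor. They can be read off from a
clique with one edge missing, an example that \cite[Theorem~25]{HP} uses for
comparing oracles.

\begin{theorem}
An algorithm that solves \gr{} with probability greater than $1/2$ needs
$\Omega(m)$, $\Omega(\Delta^2)$, $\Omega(k^2)$, and $\Omega(d^2)$ CC queries in
the worst case.
\end{theorem}
\begin{proof}
Let $K$ consist of a clique on a set $C$ of $c\ge3$ vertices and $n-c$ isolated
vertices. Let the hidden graph be $K-e$ for a uniformly random edge $e$ of $K$.
A query $Q$ has the same answer on $K-e$ as on $K$ unless $Q\cap C=e$. Fix the
random bits of an algorithm that is allowed $q$ queries. For all but at most
$q$ choices of $e$, it runs on $K-e$ exactly as on $K$, and its output is right
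for at most one of these choices. Its success probability is thus at most
$(q+1)/\binom c2$, which forces $q=\Omega(c^2)$. Finally, $m$, $\Delta^2$,
$k^2$, and $d^2$ are all less than $c^2$.
\end{proof}

\section{Conclusions}

The main theorem of Harviainen and Parviainen follows from a greedy charging
argument and two applications of one sampling estimate. The maximum degree and
the treewidth were used only in Lemma~\ref{lem:order}, so the bound
$\OO(w^2\log n)$ holds for any $w$ for which such an ordering and such sets
exist.

We leave open whether $\OO(d^2\log n)$ queries suffice for graphs of
degeneracy $d$. By Lemma~\ref{lem:forests}, it would be enough to learn any
$\OO(d)$-degenerate supergraph within this budget.

\end{document}
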